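\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The intrinsic-time identity is the logarithm of Bayes' rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balsubramani showed that the regret of exponential weights at a varying learning rate is exactly the sum of an intrinsic-time loss, a temperature drift, and a terminal information term.
Under a square-root schedule, the first of these lies in a two-sided envelope.
We give simpler proofs of both statements at full strength.
The identity follows by summing the logarithm of Bayes' rule for each expert and averaging once at the end.
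This needs neither the mix loss nor a variational lemma, and one sum serves both the prior-retempered and the local update.
The envelope follows because the schedule solves a scalar minimization problem.
Comparing consecutive minimizers gives both sides together, with no integrals and no case analysis.
\end{abstract}

\section{Introduction}

A learner using exponential weights \cite{FS97} holds a distribution over $K$ experts and shifts it toward those that have done well.
In round $t$ it plays $p_t$ and then sees a score vector $c_t\in\R^K$.
The score may be a plain loss or a loss corrected by side information.
The learner's regret against a distribution $\rho$ is
\[
R_T(\rho):=\sum_{t=1}^T\ip{\rho}{r_t},
\qquad
r_t(i):=\ip{p_t}{c_t}-c_t(i).
\]

The main theorem of \cite{B26a}, Theorem~2.10 there, evaluates this regret exactly for every sequence of learning rates $\eta_t>0$:
\[
R_T(\rho)=
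\underbrace{\sum_{t=1}^T\eta_tQ_t}_{\text{intrinsic-time loss}}
+\underbrace{D_T}_{\text{temperature drift}}
+\underbrace{B_T(\rho)}_{\text{terminal information}}.
\]
Theorem~3.3 of that paper turns the identity into a guarantee, by bounding the first term from both sides when $\eta_t$ is tuned to the \emph{intrinsic time} $V_t:=\sum_{s\le t}Q_s$.
We prove both theorems directly from the definitions.
Each rests on one observation.

\subsection{The mechanism: Bayes' rule for a single expert}

The increment of intrinsic time is $Q_t:=\eta_t^{-2}\log\sum_ip_t(i)e^{\eta_tr_t(i)}$.
This definition says that the Bayes posterior $p_t^+(i)\propto p_t(i)e^{-\eta_tc_t(i)}$, written with its normalizer, is
\begin{equation}\label{eq:bayes}
p_t^+(i)=p_t(i)\exp\bigl(\eta_tr_t(i)-\eta_t^2Q_t\bigr).
\end{equation}
Solving \eqref{eq:bayes} for $r_t(i)$ and summing over rounds already produces the three terms.
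The comparator and the choice of update play no part until that sum has been taken.

\subsection{The learning rate as a minimizer}

For a constant $\gamma>0$, the square-root schedule picks the $\eta_t\in(0,1]$ that minimizes $\gamma/\eta+\eta V_{t-1}$.
When the clock advances by $Q_t$, the minimum value therefore rises by at most $\eta_tQ_t$ and by at least $\eta_{t+1}Q_t$.
These two inequalities are the two sides of the envelope.
The cap $\eta_t\le1$ is the constraint of the minimization, so capped rounds need no separate treatment.

\subsection{Contributions}

\paragraph{One sum for both decompositions.}
Theorem~\ref{thm:identity} contains the main identity and the sign of its drift \cite[Theorems~2.8 and~2.10]{B26a}.
It also contains the identity for the local update, which \cite{B26a} derives by a separate argument.
The proof calls on no lemma, and its only inequality is $\KL\ge0$.

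\paragraph{One comparison for both sides of the envelope.}
Theorem~\ref{thm:envelope} is \cite[Theorem~3.3]{B26a}, with the same constants.
Its proof replaces two integral comparisons and their case distinctions by the pair of inequalities above.
Corollary~\ref{cor:sharp} records the narrower bracket that this gives before any relaxation.

\paragraph{Overlap with earlier work.}
The two theorems are Balsubramani's \cite{B26a,B26b}, and the contribution here is to their proofs.
The earlier proof of the identity is itself a short telescoping argument, and ours still telescopes.
The saving there lies in removing its intermediate steps and the second derivation.
For the envelope the method changes, adapting an idea of Gupta, Koren and Singer \cite{GKS17}.
Section~\ref{sec:related} attributes each ingredient.

\paragraph{Guide to the paper.}
Sections~\ref{sec:core} and~\ref{sec:schedule} state the results, and Appendix~\ref{sec:proofs} proves them.
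We write $\ip{q}{x}:=\sum_iq(i)x(i)$ and $\KL(q\|p):=\sum_iq(i)\log(q(i)/p(i))$.
Operations on vectors are coordinatewise, and a scalar added to a vector is added to every coordinate.

\section{Core identities}\label{sec:core}

Fix a prior distribution $\pi$ on the experts and a horizon $T\ge1$.
Let $C_t:=\sum_{s\le t}c_s$, with $C_0=0$.
The free energy and the Gibbs distribution at rate $\eta>0$ are
\begin{equation}\label{eq:gibbs}
A_t(\eta):=-\eta^{-1}\log\ip{\pi}{e^{-\eta C_t}},
\qquad
q_{t,\eta}:=\pi\,e^{\eta(A_t(\eta)-C_t)}.
\end{equation}
Both updates start from $p_1=\pi$.
The \textbf{prior-retempered update} continues with $p_{t+1}=q_{t,\eta_{t+1}}$, and the \textbf{local update} with $p_{t+1}=p_t^+$.
The three terms of the decomposition are
\[
P_T:=\sum_{t=1}^T\eta_tQ_t,
\qquad
D_T:=\sum_{t=1}^{T-1}\bigl(A_t(\eta_t)-A_t(\eta_{t+1})\bigr),
\qquad
B_T(\rho):=\frac{\KL(\rho\|\pi)-\KL(\rho\|q_{T,\eta_T})}{\eta_T}.
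\]
Comparators are taken to satisfy $\rho\ll\pi$, which is exactly when $B_T(\rho)$ is defined.

\begin{theorem}[Exact regret decompositions \cite{B26a}]\label{thm:identity}
Let the scores $c_t\in\R^K$, the rates $\eta_t>0$ and the comparator $\rho\ll\pi$ be arbitrary.
Under either update, $Q_t\ge0$ for all $t$.
\begin{enumerate}
\item[\textup{(i)}] The prior-retempered update satisfies
\begin{equation}\label{eq:main}
R_T(\rho)=P_T+D_T+B_T(\rho).
\end{equation}
Nonincreasing rates give $D_T\le0$.
A constant rate $\eta$ gives $D_T=0$ and $R_T(\rho)=\eta V_T+B_T(\rho)$.
\item[\textup{(ii)}] The local update satisfies
\begin{equation}\label{eq:local}
R_T(\rho)=P_T+\frac{\KL(\rho\|\pi)}{\eta_1}-\frac{\KL(\rho\|p_{T+1})}{\eta_T}
+\sum_{t=1}^{T-1}\Bigl(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Bigr)\KL(\rho\|p_{t+1}).
\end{equation}
\end{enumerate}
\end{theorem}

The theorem concerns one realized sequence, so it does not matter how the rates were chosen.
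In particular it covers every predictable schedule.
It also covers the pressure-target rule, which solves $\ip{p_t}{e^{-\eta_t(c_t-a_t)}}=1$ for $\eta_t$ after seeing $c_t$.
For that rule $\eta_tQ_t=\ip{p_t}{c_t}-a_t$, and \eqref{eq:local} is the cumulative identity of \cite[Corollary~3.16]{B26a}.

\section{The schedule and its envelope}\label{sec:schedule}

Given a budget $\Gamma>0$ and a constant $C>0$, the square-root schedule is
\begin{equation}\label{eq:schedule}
\eta_t:=\min\Bigl\{1,\;C\sqrt{\Gamma/V_{t-1}}\Bigr\},
\qquad 1\le t\le T+1,
\end{equation}
read as $\eta_t=1$ when $V_{t-1}=0$.
Write $Q_*:=\max_{t\le T}Q_t$.

\begin{theorem}[Two-sided envelope \cite{B26a}]\label{thm:envelope}
The prior-retempered update with schedule \eqref{eq:schedule} satisfies
\begin{equation}\label{eq:envelope}
2C\sqrt{\Gamma V_T}-C^2\Gamma\;\le\;P_T\;\le\;Q_*+2C\sqrt{\Gamma V_T}.
\end{equation}
The same bounds hold for $R_T(\rho)-D_T-B_T(\rho)$.
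Whenever $\KL(\rho\|\pi)\le\Gamma$,
\begin{equation}\label{eq:regret}
R_T(\rho)\le\Gamma+Q_*+(2C+C^{-1})\sqrt{\Gamma V_T},
\end{equation}
and at $C=1/\sqrt2$ the last term is $2\sqrt{2\Gamma V_T}$.
\end{theorem}

The bracket \eqref{eq:envelope} has width $Q_*+C^2\Gamma$.
The proof passes through one of width at most $Q_*$.

\begin{corollary}[The bracket before relaxation]\label{cor:sharp}
In the same setting, let $\KL(\rho\|\pi)\le\Gamma$.
If $V_T\le C^2\Gamma$, then $P_T=V_T$ and $R_T(\rho)\le\Gamma+V_T$.
Otherwise,
\[
0\le P_T-\bigl(2C\sqrt{\Gamma V_T}-C^2\Gamma\bigr)\le(1-\eta_{T+1})Q_*
\]
and $R_T(\rho)\le Q_*+(2C+C^{-1})\sqrt{\Gamma V_T}-C^2\Gamma$.
\end{corollary}

Once the cap releases, a path with small increments therefore stays close to the lower edge of \eqref{eq:envelope}.
This matches the experiments in \cite{B26a}.
The refinement can also be extracted from the integral proof there, by keeping terms that it discards.

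\section{Related work}\label{sec:related}

Table~\ref{tab:steps} sets the steps of the original proofs beside their replacements.
The discussion that follows is grouped by ingredient.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\caption{The steps needed for each conclusion.}\label{tab:steps}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
\textbf{Conclusion}&\textbf{Route in \cite{B26a}}&\textbf{Route here}\\
\midrule
Retempered identity
&Split the regret at the mix loss, identify the gap with $\eta_tQ_t$, telescope the mix loss, and convert the endpoint by a variational lemma.
&Sum the logarithm of \eqref{eq:bayes} and average under $\rho$.\\
Local identity
&Prove a one-step relative-entropy identity and sum it by parts.
&Read it from the same sum.\\
Signs of $Q_t$ and $D_T$
&Use Jensen's inequality, and the variational formula for $A_t$.
&Average the summands under $p_t$ and $p_{t+1}$.\\
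Envelope
&Compare the sum with an integral, then with a shifted integral, and bound the result on each branch of the schedule.
&Exchange two consecutive minimizers and sum.\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Potentials and log-weights}

The closest work besides \cite{B26a} is its game-theoretic companion \cite{B26b}.
That paper organizes the retempered identity and the envelope, its Theorems~4.3 and~4.4, around a log-partition potential of the centered scores.
It also records three facts that our proof uses: a play can be described by $\eta^{-1}\log(p/\pi)$, the terminal term is an expected log-ratio, and $\eta_t^2Q_t=\KL(p_t\|p_t^+)$.
Here these log-ratios are the only auxiliary objects in the proof of the identity.

The telescoping of the mix loss at decreasing rates appears as an inequality in \cite[Lemma~2]{dREGK14}, where it is credited to \cite{KV05}.
Following the rescaled log-weight of the leading expert is an older device for bounding regret at varying rates; see \cite{ACG02} and \cite[Section~2.3]{CL06}.
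We follow every expert's log-weight and keep equality throughout.

A general regret equality is known for follow-the-regularized-leader \cite[Lemma~7.1]{O19}; see also \cite{M17}.
Deducing \eqref{eq:main} from it requires evaluating the entropic minima, which is again the variational step.
Lazy and greedy exponential weights correspond to the two updates above, and they are bounded in \cite[Lemma~1]{HEK18} by two separate analyses.
The relation between such updates at varying rates is studied in \cite{FHPF20}.

\subsection{Step sizes that follow the leader}

Sums such as $P_T$ are commonly controlled by an integral, as in \cite[Lemma~14]{GSE14} and \cite{B26a}.
Gupta, Koren and Singer \cite{GKS17} instead regard an adaptive step size as the minimizer of a regularized running cost, and apply the be-the-leader lemma of \cite{KaVe05}.
They obtain an upper bound for step sizes that already include the current round.
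We use their viewpoint for a capped step size that lags by one round, and we use minimality in both directions, which also gives the lower envelope.
Paying for the lag through $\sum_t(\eta_t-\eta_{t+1})$ is a standard step, found for instance in the proof of \cite[Lemma~14]{GSE14}.

\section{Discussion}

The two decompositions are readings of one vector identity, equation \eqref{eq:vector} below.
They differ only in how the rescaled log-weights change between the end of one round and the start of the next.
Retempering shifts all coordinates by the same amount, which is why $D_T$ does not depend on the comparator.
The local update multiplies them by a common factor, so its drift does depend on the comparator.

The proof of the envelope uses nothing about exponential weights except $Q_t\ge0$.
Hence \eqref{eq:envelope} also holds for the local update, and for any nonnegative increments that drive the schedule \eqref{eq:schedule}.

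\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof for Section~\ref{sec:core} (core identities)}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Discard the experts with $\pi(i)=0$, since no distribution in the statement charges them.
Put
\[
x_t:=\eta_t^{-1}\log(p_t/\pi),
\qquad
x_t^+:=\eta_t^{-1}\log(p_t^+/\pi).
\]
The logarithm of \eqref{eq:bayes} reads $r_t=\eta_tQ_t+x_t^+-x_t$.
Since $x_1=0$, summing gives
\begin{equation}\label{eq:vector}
\sum_{t=1}^Tr_t=P_T+\sum_{t=1}^{T-1}(x_t^+-x_{t+1})+x_T^+.
\end{equation}
We average this under $\rho$, noting that $\ip{\rho}{\log(q/\pi)}=\KL(\rho\|\pi)-\KL(\rho\|q)$.

\emph{Retempered update.}
Here $p_t^+=q_{t,\eta_t}$ and $p_{t+1}=q_{t,\eta_{t+1}}$, so \eqref{eq:gibbs} gives $x_t^+-x_{t+1}=A_t(\eta_t)-A_t(\eta_{t+1})$.
The average of \eqref{eq:vector} is therefore \eqref{eq:main}, term by term.
The constant-rate case is immediate.

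\emph{Local update.}
Here $p_t^+=p_{t+1}$, so $x_t^+-x_{t+1}=(\eta_t^{-1}-\eta_{t+1}^{-1})\log(p_{t+1}/\pi)$.
The average of \eqref{eq:vector} is \eqref{eq:local}, because the coefficients of $\KL(\rho\|\pi)$ add up to $\eta_1^{-1}$.

\emph{Signs.}
Since $\ip{p_t}{r_t}=0$, averaging the logarithm of \eqref{eq:bayes} under $p_t$ gives $\eta_t^2Q_t=\KL(p_t\|p_t^+)\ge0$.
For the retempered update, averaging the constant vector $x_t^+-x_{t+1}$ under $p_{t+1}$ gives
\[
A_t(\eta_t)-A_t(\eta_{t+1})
=\bigl(\eta_t^{-1}-\eta_{t+1}^{-1}\bigr)\KL(p_{t+1}\|\pi)-\eta_t^{-1}\KL(p_{t+1}\|p_t^+),
\]
which is nonpositive when $\eta_{t+1}\le\eta_t$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:schedule} (the schedule and its envelope)}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
Let $\gamma:=C^2\Gamma$ and
\[
G_t:=\min_{0<\eta\le1}\bigl\{\gamma/\eta-\gamma+\eta V_t\bigr\},
\qquad\text{so that }G_0=0.
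\]
The objective decreases for $\eta^2V_t<\gamma$ and increases afterwards, so its minimizer is $\eta_{t+1}$.
Trying $\eta_{t+1}$ in $G_{t-1}$ and $\eta_t$ in $G_t$ gives
\[
\eta_{t+1}Q_t\le G_t-G_{t-1}\le\eta_tQ_t.
\]
Because $Q_t\ge0$, the rates are nonincreasing from $\eta_1=1$.
Summing over $t$ thus yields
\begin{equation}\label{eq:bracket}
0\le P_T-G_T\le\sum_{t=1}^T(\eta_t-\eta_{t+1})Q_t\le(1-\eta_{T+1})Q_*.
\end{equation}
The arithmetic--geometric mean inequality gives $G_T\ge2\sqrt{\gamma V_T}-\gamma$.
By \eqref{eq:schedule} we have $\eta_{T+1}^{-1}\le1+\sqrt{V_T/\gamma}$ and $\eta_{T+1}V_T\le\sqrt{\gamma V_T}$, so $G_T\le2\sqrt{\gamma V_T}$.
This proves \eqref{eq:envelope}, and \eqref{eq:main} transfers it to $R_T(\rho)-D_T-B_T(\rho)$.

If $\KL(\rho\|\pi)\le\Gamma$, then $B_T(\rho)\le\Gamma/\eta_{T+1}\le\Gamma+C^{-1}\sqrt{\Gamma V_T}$.
Together with $D_T\le0$, this gives \eqref{eq:regret}.
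\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
If $V_T\le\gamma$, then $\eta_{T+1}=1$ and $G_T=V_T$.
Otherwise $\eta_{T+1}=\sqrt{\gamma/V_T}$ and $G_T=2\sqrt{\gamma V_T}-\gamma$.
Substitute these values into \eqref{eq:bracket} and into $R_T(\rho)\le P_T+\Gamma/\eta_{T+1}$.
\end{proof}

\end{document}
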